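# A short convergence proof for a proximal bundle method for convex plus lower-$C^2$ problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pang, Wang and Meng proposed a proximal bundle method for minimizing the sum of a finite convex function and a lower-$C^2$ function. They proved that its stability centers accumulate only at stationary points, assuming that a level set is compact and that the convexification parameter ends above an unknown threshold. We give a short, self-contained proof of this theorem for the same algorithm. Each subproblem is represented by one quadratic function, which is evaluated at the current center, at an arbitrary point and at the next trial point. The proof retains the compactness assumption and does not need the threshold assumption.

**Keywords** Proximal bundle method · Lower-$C^2$ function · Local convexification · Aggregation

**Mathematics Subject Classification** 65K05 · 90C26

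## 1 Introduction

We consider the problem

$$\min_{x\in\mathbf R^N}\ \psi(x):=f(x)+h(x), \tag{1.1}$$

where $f,h:\mathbf R^N\to\mathbf R$, the function $f$ is convex, and $h$ is lower-$C^2$. Exact values and subgradients are supplied by an oracle. Two familiar models have this form.

**Example 1** (Exact penalties) Penalizing $C^2$ constraints $c_i(x)\le0$ gives $h=\lambda\max\{0,c_1,\dots,c_p\}$ with $\lambda>0$.

**Example 2** (DC problems) A difference $f_1-f_2$ of finite convex functions is covered when $f_2$ is $C^2$.

Pang, Wang and Meng [1] adapted the redistributed bundle method of Hare and Sagastizábal [2] to (1.1). Their main result, [1, Theorem 4.1], gives stationarity when a level set is compact and the final convexification parameter $\tilde\eta$ exceeds a convexity threshold $\bar\rho$. The proofs in [1, 2] identify the limit of the null steps with a proximal point of the objective, by an argument developed in [3], and then show that this point is the center.

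Hare, Sagastizábal and Solodov [4] analyze a related method for lower-$C^1$ functions with inexact data, without a threshold condition. They use a positive margin in the convexification rule to force the active bundle points toward the center. They then extract convergent multipliers and subgradients, assuming a bounded number of active indices, and use outer semicontinuity of the subdifferential. Weakly convex bundle methods are studied further in [5–7]. The complexity results of [6, 7] rest on approximate subgradient inequalities with a quadratic term and require a known weak convexity constant.

We borrow three ideas: the use of the margin from [4], the form of the stationarity certificate from [6, 7], and the classical treatment of null steps. In that treatment, the optimal values of the subproblems increase and consecutive trial points therefore approach each other; see [8], [4] and, recently, [9, Lemma 2]. Our proof simplifies the rest of the analysis in three ways.

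(i) Cuts are written as functions that do not depend on the center. No update formulas for linearization errors are needed, and the analysis of the subproblem reduces to one identity.

(ii) One explicit inequality, (3.5), turns a small predicted decrease into approximate stationarity. It serves both for null steps and for serious steps. We neither identify a proximal limit nor extract limits of multipliers or subgradients.

(iii) That inequality comes from bounds that survive averaging. It therefore covers aggregates of arbitrarily many points, and it holds whether or not the threshold has been reached.

Section 2 sets up the model. Section 3 states the algorithm and proves the basic estimates. Section 4 proves the theorem, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Concepts and properties

The norm is Euclidean and $\partial$ is the limiting subdifferential [10, Definition 8.3]. A point $\bar x$ is *stationary* if $0\in\partial\psi(\bar x)$. By the definition of $\partial$, this holds whenever $\psi(\bar x)\le\psi(y)+C\|y-\bar x\|^2$ for some constant $C$ and all $y$.

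A function $h$ is lower-$C^2$ on an open set if and only if every point of the set lies in an open ball on which $h+\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma\ge0$ [10, Theorem 10.33]. On such a ball, $\partial h(u)+\sigma u$ is the subdifferential of this convex function at $u$ [10, Exercise 8.8, Proposition 8.12]. Hence $h$, like $f$, is continuous and has locally bounded subgradients there.

**Lemma 2.1** *Let $h$ be lower-$C^2$ on an open set containing a compact set $\mathcal T$. There are $L,\rho\ge0$ such that, for all $u,y\in\mathcal T$, $g_f\in\partial f(u)$ and $g_h\in\partial h(u)$,*

$$\|g_f+g_h\|\le L,\qquad h(u)+\langle g_h,y-u\rangle\le h(y)+\tfrac\rho2\|y-u\|^2. \tag{2.1}$$

*Proof* The subgradients are bounded on $\mathcal T$ by compactness. Cover $\mathcal T$ by finitely many of the balls above and let $\rho$ be the largest of their constants $\sigma$. The convex subgradient inequality gives (2.1) when $u$ and $y$ lie in a common ball, and hence when $\|y-u\|$ is less than a Lebesgue number of the cover. For the remaining pairs, enlarge $\rho$, using that $h$ and $g_h$ are bounded on $\mathcal T$. □

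### 2.2 The model and its compression

An oracle call at $u$ returns $g_f\in\partial f(u)$ and $g_h\in\partial h(u)$. The *element of $u$* is the triple of functions

$$a_u(y)=f(u)+\langle g_f,y-u\rangle,\qquad b_u(y)=h(u)+\langle g_h,y-u\rangle,\qquad d_u(y)=\tfrac12\|y-u\|^2 .$$

A *bundle* $\mathcal B_n=\{(a_i,b_i,d_i):i\in I_n\}$ is a finite family of such elements and of aggregates, defined below. In every case $a_i$ is a convex combination of functions $a_u$, and $(b_i,d_i)$ is a convex combination of pairs $(b_u,d_u)$.

Given a center $x_n$ and parameters $\eta_n\ge0$ and $\mu_n>0$, put $R_n=\eta_n+\mu_n$ and

$$\Psi_n=\max_{i\in I_n}a_i+\max_{i\in I_n}\,(b_i-\eta_nd_i).$$

The trial point, optimal value and predicted decrease are

$$z_n=\arg\min_y\Big\{\Psi_n(y)+\tfrac{R_n}2\|y-x_n\|^2\Big\},\qquad
\theta_n=\Psi_n(z_n)+\tfrac{R_n}2\|z_n-x_n\|^2,\qquad
\delta_n=\psi(x_n)-\Psi_n(z_n). \tag{2.2}$$

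This is the subproblem of [1]. Indeed,

$$b_u(y)-\eta_nd_u(y)+\tfrac{\eta_n}2\|y-x_n\|^2=h(u)+\tfrac{\eta_n}2\|u-x_n\|^2+\langle g_h+\eta_n(u-x_n),\,y-u\rangle,$$

so $\Psi_n+\frac{\eta_n}2\|\cdot-x_n\|^2$ is the convex piecewise affine model $\widetilde\phi_n$ of [1, (2.6c)]. In particular, $z_n$ exists and is unique.

Write the subproblem as a quadratic program with one epigraph variable for each maximum. Its Karush–Kuhn–Tucker multipliers $\alpha,\beta$ lie in the unit simplex. They define the *aggregate* and its associated function:

$$(\bar a_n,\bar b_n,\bar d_n)=\Big(\sum_i\alpha_ia_i,\ \sum_i\beta_ib_i,\ \sum_i\beta_id_i\Big),\qquad A_n=\bar a_n+\bar b_n-\eta_n\bar d_n .$$

**Lemma 2.2** *For all $y\in\mathbf R^N$,*

$$A_n(y)+\tfrac{R_n}2\|y-x_n\|^2=\theta_n+\tfrac{\mu_n}2\|y-z_n\|^2. \tag{2.3}$$

*Proof* The left side is a quadratic function with Hessian $(R_n-\eta_n)I=\mu_nI$. By the Karush–Kuhn–Tucker conditions its gradient vanishes at $z_n$, and by complementary slackness its value there is $\theta_n$. □

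## 3 The proximal bundle algorithm

The following is Algorithm 1 of [1] in our notation.

**Algorithm 1**

**Step 0 (Initialization).** Choose $x_0$, constants $M_0,\mu_0,\gamma>0$, factors $\Gamma_\eta,\Gamma_\mu>1$, a number $m\in(0,1)$ and a tolerance $\mathrm{TOL}\ge0$. Set $n=0$ and $\eta_0=0$. Let $\mathcal B_0$ consist of the element of $x_0$.

**Step 1 (Subproblem).** Compute $z_n$, $\delta_n$ and the aggregate. Form $\mathcal B_{n+1}$ from members of $\mathcal B_n$, the aggregate and the element of $z_n$. It must contain the elements of $x_n$ and $z_n$. It must also contain either the aggregate or every member of $\mathcal B_n$ with $\alpha_i>0$ or $\beta_i>0$.

**Step 2 (Stopping test).** Stop if $\delta_n\le\mathrm{TOL}$.

**Step 3 (Descent test).** If $\psi(z_n)\le\psi(x_n)-m\delta_n$, set $x_{n+1}=z_n$ (a *serious step*). Otherwise set $x_{n+1}=x_n$ (a *null step*).

**Step 4 (Update of $\eta$).** Compute

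$$\bar\eta_{n+1}=\gamma+\max\left(\{0\}\cup\left\{\frac{b_i(x_{n+1})-h(x_{n+1})}{d_i(x_{n+1})}:\ i\in I_{n+1},\ d_i(x_{n+1})>0\right\}\right).$$

Set $\eta_{n+1}=\Gamma_\eta\bar\eta_{n+1}$ if $\bar\eta_{n+1}>\eta_n$, and $\eta_{n+1}=\eta_n$ otherwise.

**Step 5 (Update of $\mu$).** If $\psi(z_n)>\psi(x_n)+M_0$, *restart*: reset $\mathcal B_{n+1}$ to the element of $x_n$ alone, reset $\eta_{n+1}=\eta_n$, and set $\mu_{n+1}=\Gamma_\mu\mu_n$. Otherwise set $\mu_{n+1}=\mu_n$. Increase $n$ by one and return to Step 1.

**Remark 3.1** Our $x_n,z_n,\delta_n$ are the $\hat x^{k(n)},x^{n+1},\delta_{n+1}$ of [1], and we do not reset the counter at a restart. Step 4 is [1, (2.4) and (3.3)]. For an aggregate index, the errors, displacements and squared distances in the formulas of [1] are understood as multiplier averages. This is the compression technique of [2], which [1] adopts.

**Assumption 3.1** The set $\mathcal T=\{x:\psi(x)\le\psi(x_0)+M_0\}$ is compact, and $h$ is lower-$C^2$ on an open set containing $\mathcal T$.

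This assumption is in force from now on, and $L,\rho$ are the constants of Lemma 2.1.

Steps 2 and 3 give $\psi(x_n)\le\psi(x_0)$. By Step 5, every point that contributes to a bundle $\mathcal B_n$ therefore lies in $\mathcal T$. It follows that each member $(a,b,d)$ of $\mathcal B_n$ satisfies

$$a(y)\le f(y),\qquad b(y)\le h(y)+\rho\,d(y),\qquad d(y)\le\|y-x_n\|^2+2d(x_n)\qquad(y\in\mathcal T). \tag{3.1}$$

For the element of a point, these are the convexity of $f$, inequality (2.1), and $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$. All three are preserved by averaging. Each member also satisfies

$$b(x_n)-\eta_nd(x_n)\le h(x_n)-\gamma\,d(x_n). \tag{3.2}$$

If $d(x_n)=0$, as happens initially and after a restart, then every point averaged in $(b,d)$ equals $x_n$, and equality holds. Otherwise (3.2) follows from $\eta_n\ge\bar\eta_n$. By averaging once more, (3.1) and (3.2) hold for the aggregate $(\bar a_n,\bar b_n,\bar d_n)$.

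**Lemma 3.1** *Put $\kappa_n=\max\{\rho-\eta_n,0\}$. At every iteration $\theta_n\le\psi(x_n)$, and*

$$\big(\mu_n+\tfrac{\eta_n}2\big)\|z_n-x_n\|^2+\gamma\,\bar d_n(x_n)\le\delta_n, \tag{3.3}$$

$$\delta_n\le\psi(x_n)-\psi(u)+L\|z_n-u\|+\tfrac{\eta_n}2\|z_n-u\|^2\quad\text{if the element of $u$ is in }\mathcal B_n, \tag{3.4}$$

$$\psi(x_n)\le\psi(y)+\big(\tfrac{R_n}2+\kappa_n\big)\|y-x_n\|^2+\big(1+\tfrac{2\kappa_n}\gamma\big)\delta_n\quad\text{for all }y\in\mathbf R^N. \tag{3.5}$$

*Proof* We drop the index $n$. By (2.2), $\theta=\psi(x)-\delta+\frac R2\|z-x\|^2$.

Taking $y=x$ in (2.3) and using (3.1) and (3.2), we get

$$\theta+\tfrac\mu2\|z-x\|^2=A(x)\le\psi(x)-\gamma\,\bar d(x).$$

This gives $\theta\le\psi(x)$ and (3.3).

Inequality (3.4) follows from $\Psi(z)\ge a_u(z)+b_u(z)-\eta d_u(z)$ and $\|g_f+g_h\|\le L$.

For $y\in\mathcal T$, (2.3) and (3.1) give

$$\psi(x)-\delta\le\theta\le A(y)+\tfrac R2\|y-x\|^2\le\psi(y)+\kappa\,\bar d(y)+\tfrac R2\|y-x\|^2 .$$

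By (3.1) and (3.3), $\bar d(y)\le\|y-x\|^2+2\delta/\gamma$, which proves (3.5) on $\mathcal T$. For $y\notin\mathcal T$, (3.5) holds because $\psi(y)>\psi(x)$ and $\delta\ge0$. □

## 4 The convergence theory

We first check that the parameters settle.

**Lemma 4.1** *If Algorithm 1 does not stop, it restarts only finitely often, and $(\eta_n,\mu_n)$ is eventually equal to a constant pair $(\tilde\eta,\tilde\mu)$.*

*Proof* Combining (3.3) with (3.4) for $u=x_n$ gives $\|z_n-x_n\|\le L/\mu_n$. Since $\psi$ is uniformly continuous near $\mathcal T$, no restart occurs once $\mu_n$ exceeds a fixed value. Each restart multiplies $\mu_n$ by $\Gamma_\mu$, so there are finitely many.

The parameter $\eta_n$ changes only at iterations without a restart, where (3.1) gives $\gamma\le\bar\eta_{n+1}\le\gamma+\rho$. A change thus requires $\eta_n<\gamma+\rho$ and yields $\eta_{n+1}\ge\Gamma_\eta\max\{\gamma,\eta_n\}$. This can happen only finitely often. □

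**Theorem 4.1** *Let $f$ be finite and convex, and let Assumption 3.1 hold. Suppose that Algorithm 1, with $\mathrm{TOL}=0$, does not stop.*

*(i) If there are finitely many serious steps and $\hat x$ is the last center, then $z_n\to\hat x$, and $\hat x$ is stationary for (1.1).*

*(ii) If there are infinitely many serious steps, then every accumulation point of the centers is stationary for (1.1).*

*Proof* By Lemma 4.1 we may discard finitely many iterations, so that there are no restarts and $\eta_n,\mu_n,R_n,\kappa_n$ have constant values $\tilde\eta,\tilde\mu,\tilde R,\tilde\kappa$. If $x_n\to\bar x$ and $\delta_n\to0$ along a subsequence, then (3.5) and continuity give

$$\psi(\bar x)\le\psi(y)+\big(\tfrac{\tilde R}2+\tilde\kappa\big)\|y-\bar x\|^2\qquad\text{for all }y, \tag{4.1}$$

so $\bar x$ is stationary. It remains to find such subsequences.

(i) For large $n$, every step is null and $x_n=\hat x$. Put $r_n=\|z_{n+1}-z_n\|$. The choice of $\mathcal B_{n+1}$ in Step 1 gives $\Psi_{n+1}\ge A_n$, since a maximum dominates an average. Taking $y=z_{n+1}$ in (2.3), we obtain

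$$\theta_{n+1}\ge\theta_n+\tfrac{\tilde\mu}2r_n^2 .$$

As $\theta_n\le\psi(\hat x)$, it follows that $r_n\to0$. The failed descent test says that $\psi(\hat x)-\psi(z_n)<m\delta_n$. Hence (3.4), at iteration $n+1$ with $u=z_n$, gives

$$0\le\delta_{n+1}\le m\delta_n+Lr_n+\tfrac{\tilde\eta}2r_n^2 .$$

Since $m<1$ and $r_n\to0$, we conclude that $\delta_n\to0$. Thus $\hat x$ is stationary, and $z_n\to\hat x$ by (3.3).

(ii) Let $S$ be the set of serious iterations. Summing the descent tests gives

$$m\sum_{n\in S}\delta_n\le\psi(x_0)-\min_{\mathcal T}\psi<\infty,$$

so $\delta_n\to0$ along $S$. The successive centers are exactly the points $x_n$ with $n\in S$. Every accumulation point is therefore a limit along a subsequence of $S$, and so is stationary. □

**Remark 4.1** Theorem 4.1 is [1, Theorem 4.1] without the hypothesis $\tilde\eta>\bar\rho$. In [1], $\bar\rho$ plays the role of our $\rho$, so that hypothesis gives $\tilde\kappa=0$. In this case (4.1) says that $\bar x$ minimizes $\psi+\frac{\tilde R}2\|\cdot-\bar x\|^2$, which is the fixed-point property obtained in [1].

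The omitted hypothesis can fail, even for smooth problems.

**Example 3** Let $N=1$ and $f(x)=x^2/2$. Let $h$ be a bounded $C^2$ function that vanishes on $[0,\infty)$ and has $h(-\frac12)=0$ and $h''(-\frac12)=-K$, with $K>1$. Take $x_0=1$, $\mu_0=\Gamma_\eta=2$ and $m=\gamma=\frac12$. Then $-\frac12$ is interior to $\mathcal T$, so any convexity threshold is at least $K$.

Suppose inductively that $\eta_n\le1$, $\mu_n=2$, and all bundle points lie in $[x_n,1]$ with $x_n>0$. On $(-\infty,x_n]$ both maxima in $\Psi_n$ are attained by the element of $x_n$. Hence $z_n=x_n/2$ and $\delta_n\le\frac58x_n^2$. The actual decrease is $\frac38x_n^2$, so the step is serious. All $b_i$ vanish, so $\bar\eta_{n+1}=\frac12$ and $\eta_{n+1}=1$. The run is therefore infinite, with $x_n=2^{-n}$ and $\tilde\eta=1<K$.

## 5 Conclusions

Under Assumption 3.1, the convergence theorem of [1] follows from the single identity (2.3). At the center, it bounds the step and the spread of the aggregated points. At an arbitrary point, it certifies approximate stationarity. At the next trial point, it drives the null steps. No lower bound on the final convexification parameter is required. The argument uses exact oracle data and the lower-$C^2$ property, and we make no claim about rates or about convergence of the whole sequence of centers. Since the algorithm is unchanged, we refer to [1] for numerical results.
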